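# Asymptotical Convergence Rates of Recombinative Evolutionary Algorithms under Factorizing Mutation Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorizing mutation distributions with finite fourth moments are commonly regarded as interchangeable with respect to local convergence. This fails for intermediate recombination in large populations. We consider the sphere function in dimension $n$, a parent number $\mu\to\infty$, an asymptotically fixed truncation ratio, and symmetric bounded marginal densities that are bounded away from zero on some interval. If the fourth moment is finite, the best long-run convergence rate over all step size rules is determined up to a factor $1+o(1)$. It is independent of the distribution for $\mu=o(\sqrt n)$. For $\mu/\sqrt n\to\infty$ it is proportional to $1/\sqrt{an}$, where $a+1$ is the kurtosis. For power-law tails without a fourth moment, the order of the best rate attainable by enlarging the population is determined. For Cauchy mutations it is only $1/n$. In contrast, random sign mutations with $\mu=n$ converge at a rate bounded away from zero.

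## 1 Introduction

How much does the local convergence of an evolutionary algorithm (EA) depend on its mutation distribution? Rudolph [1] studied this question for the $(1+1)$–EA and the $(1,\lambda)$–EA, using mutations with independent, identically distributed coordinates of finite fourth moment. In his normal approximation a coordinate $Z$ of unit variance enters only through $a=\mathsf V[Z^2]$, and the influence of $a$ vanishes as the dimension grows. The approximation slightly favors large $a$, but he found it too coarse for a ranking. He conjectured that the equivalence extends to populations without recombination, and he left open the case of Student's distribution with at most four degrees of freedom. Cauchy mutations without recombination were treated in [2]. Experiments with recombination by de Nobel et al. [3] found little difference between distributions, except for the Cauchy distribution.

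This paper determines how far the equivalence extends to the $(\mu/\mu,\lambda)$–EA. From the parent $\mathbf X_t\in\mathbb R^n$ this algorithm generates $\lambda$ offspring $\mathbf X_t+\eta_t\mathbf Z_j$ with independent mutation vectors $\mathbf Z_j$. The arithmetic mean of the $\mu<\lambda$ best offspring becomes $\mathbf X_{t+1}$. The objective is to minimize $\|\mathbf x\|^2$. A *step size rule* may choose $\eta_t>0$ in any way from the past, and it may know the optimum. The *optimal convergence rate* is

$$R=\sup\ \limsup_{t\to\infty}\,-\frac1t\ln \mathsf E\|\mathbf X_t\|^2 ,$$

where the supremum is over all rules and all starting points $\mathbf x_0\ne\mathbf 0$. Unless stated otherwise, the marginal distribution is fixed and

$$n\to\infty,\qquad \mu\to\infty,\qquad \mu/\lambda\to q\in(0,1). \tag{1}$$

No relation between $\mu$ and $n$ is imposed. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $c_q=\varphi(\Phi^{-1}(q))/q$. For the densities described in the abstract, with finite $a$, Proposition 6 shows that $R\sim H/n$, where

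$$H=\max_{\gamma>0}\Big\{g(\gamma)-\frac{\gamma^2}{\mu}\Big\},\qquad g(\gamma)=\frac{2c_q\gamma}{\sqrt{1+a\gamma^2/(4n)}} . \tag{2}$$

Proposition 7 treats power-law tails. Propositions 8 and 9 show that, for densities with all moments finite and polynomial populations, other truncation ratios and nonincreasing convex weights gain at most a factor $n^{o(1)}$ over $n^{-1/2}$, whereas random signs gain a factor of order $\sqrt n$.

For normal mutations ($a=2$) the expression in (2) is known. It follows from Beyer's approximation of the progress in one generation [4, eqn. (6.54)], and its saturation is discussed by Omeradzic and Beyer [5]. Also for normal mutations, Akimoto, Auger and Hansen [6] proved one-generation error bounds that permit growing populations, and Jebalia and Auger [7] showed that step sizes proportional to the distance are optimal.

The subject here is the non-normal case, where rotational invariance is lost. The progress then depends on the direction of $\mathbf X_t$, and the central limit theorem can fail when a few coordinates carry most of $\|\mathbf X_t\|$. A step size rule might steer toward such directions. Inserting $a$ into a one-generation formula therefore does not determine $R$.

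## 2 Asymptotical Results

Throughout, the coordinates of $\mathbf Z$ are independent copies of a random variable $Z$.

**Definition 1.** The distribution of $Z$ is called *regular* if it has an even, bounded density $f_Z$ that is bounded away from zero on some interval. It is called *standard* if, in addition, $\mathsf E Z^2=1$ and $a=\mathsf V[Z^2]<\infty$. □

All distributions tabulated in [1] are standard. Regularity is assumed everywhere except in Proposition 9.

Consider one generation with parent $\mathbf x$ and step size $\eta$, and put

$$\mathbf y=\mathbf x/\eta,\qquad S=\|\mathbf y+\mathbf Z\|^2,\qquad S_i=S-(y_i+Z_i)^2 .$$

Let $p_i$ and $F_i$ be the density and distribution function of $S_i$. Let $\tau$ be the $(\mu+1)$th smallest of the $\lambda$ sampled values of $S$, and let $Q$ be the distribution function of $S$ evaluated at $\tau$. Expectation given $\tau$ is written $\mathsf E_\tau$.

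The variable $Q$ has the $\mathrm{Beta}(\mu+1,\lambda-\mu)$ distribution, so $\mathsf EQ^{-r}=\prod_{j=0}^{r-1}\frac{\lambda-j}{\mu-j}$ for integers $1\le r\le\mu$. Under (1), $Q\to q$ in probability, and $\mathsf P(Q<q/2)\le e^{-c\mu}$ by Chernoff's bound.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f_Z$, $q$ and fixed auxiliary parameters, but not on $n$, $\mathbf y$ or $\tau$. The letter $K$ denotes any quantity of the form $CQ^{-C}$. Thus $\mathsf EK=O(1)$.

The first lemma expresses the effect of selection through the density of the objective function value.

**Lemma 2.** Given $\tau$, the new parent is $\eta(\mathbf m+\boldsymbol\xi)$, where $\boldsymbol\xi$ is the centered mean of $\mu$ independent vectors distributed as $\mathbf Z$ conditioned on $S<\tau$, and

$$m_i=(1-\kappa_i)y_i,\qquad \kappa_i=\frac2Q\,\mathsf E_\tau\big[Z^2\,p_i(\tau-y_i^2-Z^2-2y_iZU)\big]\ge0 . \tag{3}$$

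Here $Z$ is a fresh coordinate and $U$ is independent and uniform on $[-1,1]$.

*Proof:* Given $\tau$, the selected vectors, taken in random order, are independent and have the stated distribution. This is a standard property of order statistics [8]. For $y_i\ge0$, symmetry gives

$$\mathsf E[Z_i;\,S<\tau]=-\tfrac12\,\mathsf E\Big[|Z|\Big(F_i\big(\tau-(y_i-|Z|)^2\big)-F_i\big(\tau-(y_i+|Z|)^2\big)\Big)\Big]$$

for fixed $\tau$. The difference is the integral of $p_i$ over an interval with length $4y_i|Z|$ and midpoint $\tau-y_i^2-Z^2$. Division by $Q$ yields (3). The case $y_i<0$ follows by reflection. □

Estimates of $p_i$ are needed uniformly in $\mathbf y$. Let $f_y$ and $\psi_y$ be the density and characteristic function of $(y+Z)^2$.

**Lemma 3.**

(a) For all $y$ and $t$,
$$|\psi_y(t)|\le e^{-c\min\{1,\,t^2(1+|y|)^2\}},\qquad \int f_y^{4/3}\le C,\qquad \int|\psi_y|^4\le C .$$
If $Z$ is standard, the last bound improves to $C/(1+|y|)$.

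(b) Let $Z$ be standard. For an index set $B$ put $\sigma_j^2=a+4y_j^2$ and $s_B^2=\sum_{j\in B}\sigma_j^2$. If $\max_{j\in B}\sigma_j/s_B\to0$, then the density and distribution function of the standardized sum $\sum_{j\in B}(y_j+Z_j)^2$ converge uniformly to $\varphi$ and $\Phi$.

*Proof:* (a) Assume $y\ge0$, and let $f_Z\ge f_0>0$ on $[r,r']\subset[0,\infty)$. Then $f_y\ge f_0/(2y+2r')$ on an interval of length $\ell=(r'-r)(2y+r+r')$. So $f_y$ has a uniform component on that interval with mass $w=f_0(r'-r)/2$, and

$$1-|\psi_y(t)|\ge c\,w\min\{1,t^2\ell^2\} \tag{4}$$

with an absolute constant $c$. This proves the first bound. Note for later use that the contributions of disjoint intervals $[r,r']$ to (4) add up.

A change of variables gives $\int f_y^{4/3}\le C\,\mathsf E|y+Z|^{-1/3}\le C$. If $Z$ is standard and $y\ge1$, then

$$\mathsf E|y+Z|^{-1/3}\le (y/2)^{-1/3}+\big(\mathsf E|y+Z|^{-2/3}\big)^{1/2}\,\mathsf P(|Z|>y/2)^{1/2}\le Cy^{-1/3}.$$

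The Hausdorff–Young inequality $\int|\psi_y|^4\le C(\int f_y^{4/3})^3$ completes (a).

(b) The $j$th summand has variance $\sigma_j^2$, and after standardization its modulus is at most $C(1+Z_j^2)$. Hence Lindeberg's condition holds. By Fourier inversion it remains to control the tail integrals of the characteristic functions. Put $w_j=\sigma_j/s_B$. Hölder's inequality with exponents $w_j^{-2}$, used as by Ball [9], and part (a) give

$$\int_{|t|>L}\prod_{j\in B}|\psi_{y_j}(t/s_B)|\,dt\le\int_{|t|>L}e^{-ct^2}dt+\max_j\frac C{w_j}\,e^{-c(w_j^{-2}-4)} .$$

The last term tends to zero, and the first is small for large $L$. □

Let $T_k(\mathbf y)$ be the sum of the $n-k$ smallest of the numbers $y_i^2$, and put

$$s_k=\sqrt{an+4T_k(\mathbf y)} .$$

In particular, $s_0^2=\mathsf V[S]$.

**Lemma 4.** Let $Z$ be standard and $\varepsilon>0$. Put $\Delta=\varepsilon+C_0|Q-q|$, where $C_0$ is a suitable constant depending only on $q$. There are $\delta\in(0,\varepsilon)$ and $k\in\mathbb N$ such that the following holds for all large $n$ and all $\mathbf y$ and $\tau$.

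(a) If $\|\mathbf y\|_\infty\le\delta s_0$, then $\kappa_i\ge\kappa^-:=2(qc_q-\Delta)/(Qs_0)$ for all $i$.

(b) For all $i$ one has $\kappa_i\le 2/(Qs_k)$. Moreover, let $y_*$ be the $(k+1)$th largest of the $|y_j|$. If $|y_i|\le2y_*$, then $\kappa_i\le\kappa^+:=2(qc_q+\Delta)/(Qs_k)$.

*Proof:* The function $I=\varphi\circ\Phi^{-1}$ is continuous and concave on $[0,1]$. It satisfies $I<1/2$, $I(q)=qc_q$ and $|I(u)-I(q)|\le C_0|u-q|$. Write $s=s_0$ in (a) and $s=s_k$ in (b). Let $\varepsilon'$ stand for errors that become uniformly small when $\delta$ is chosen small, independently of $k$, and $n$ is then chosen large.

In (b), suppose first that $y_*\le\delta s$. Let $B$ consist of all indices in (a), and of the indices of the $n-k$ smallest $|y_j|$ in (b). In both cases remove $i$ from $B$. Then $(1-\varepsilon')s\le s_B\le s$. By Lemma 3(b), the density $p$ and distribution function $F$ of the sum over $B$ satisfy $|sp-I(F)|\le\varepsilon'$.

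In (a) we have $p=p_i$. In (b), $p_i$ is an average of translates of $p$, so Jensen's inequality gives $sp_i\le I(F_i)+\varepsilon'$. In both cases $p_i\le1/s$, which yields $\kappa_i\le2/(Qs)$.

Now $Q=\mathsf E_\tau F_i(\tau-(y_i+Z)^2)$, and $F_i$ is $(1/s)$-Lipschitz. The argument $u$ of $p_i$ in (3) therefore satisfies

$$|F_i(u)-Q|\le\big(Z^2+1+2|y_i|(|Z|+1)\big)/s .$$

If $|y_i|\le2\delta s$, it follows that $\mathsf E_\tau[Z^2|F_i(u)-Q|]\le\varepsilon'$. Insertion into (3) gives the bounds $\kappa^-$ and $\kappa^+$. This fixes $\delta$.

It remains to treat $y_*>\delta s$ in (b). Then every $S_i$ contains $k$ summands with $|y_j|>\delta s$. Fourier inversion, Hölder's inequality and Lemma 3(a) give

$$\sup p_i\le\sup_{|y|>\delta s}\int|\psi_y|^k\le \frac{C}{\sqrt k\,\delta s},$$

where $C$ does not depend on $k\ge4$. For large $k$ this is at most $qc_q/s$, and both claims follow from (3). □

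The next lemma shows that the fluctuation $\boldsymbol\xi$ works against convergence, even when the $k$ largest coordinates are ignored. The norms $\|\cdot\|_{L^p}$ refer to $\mathsf E_\tau$.

**Lemma 5.** Let $Z$ be standard, and fix $k$ and $\varepsilon\in(0,1/5)$. For large $n$ and every $\mathbf z\in\mathbb R^n$, which may depend on $\tau$,

$$\|\mathbf z'\boldsymbol\xi\|_{L^4}\le\frac{K\|\mathbf z\|}{\sqrt\mu},\qquad \Big\|\,\|\boldsymbol\xi\|^2-\frac n\mu\Big\|_{L^2}\le\frac{K\sqrt n}{\mu},\qquad \Big\|\frac1{T_k(\mathbf z+\boldsymbol\xi)}\Big\|_{L^2}\le\frac{K\mu}n . \tag{5}$$

If $T=T_k(\mathbf z)>0$, then

$$\mathsf E_\tau\frac{T}{T_k(\mathbf z+\boldsymbol\xi)}\le1-(1-5\varepsilon)\min\Big\{\frac n{\mu T},\,\varepsilon\Big\}+\frac Kn . \tag{6}$$

*Proof:* Write $\mu\boldsymbol\xi=\sum_j\mathbf W_j$, where the $\mathbf W_j$ are the centered selected vectors. Conditioning on $S<\tau$ increases nonnegative expectations at most by the factor $1/Q$. This gives the first bound in (5). It also shows that the squared norm of the selected mean and the eigenvalues of the selected covariance matrix $\Sigma$ are at most $1/Q$. Consequently

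$$\big\|\,\|\mathbf W_j\|^2-n\big\|_{L^2}\le\sqrt{an/Q}+3/Q,\qquad \mathsf E_\tau\Big(\sum_{j\ne l}\mathbf W_j'\mathbf W_l\Big)^2=2\mu(\mu-1)\operatorname{tr}\Sigma^2\le\frac{2\mu^2n}{Q^2}.$$

The second bound follows.

For the third bound we use an inequality of Bobkov and Chistyakov [10]. If $M(\cdot)$ denotes the essential supremum of the density, then independent vectors $\mathbf Y_j$ in $\mathbb R^l$ satisfy

$$M\Big(\sum_j \mathbf Y_j\Big)^{-2/l}\ge e^{-1}\sum_j M(\mathbf Y_j)^{-2/l}.$$

Any $l=n-k$ coordinates of $\mathbf W_j$ have joint density at most $C^l/Q$. Hence the same holds for $\sqrt\mu\,\boldsymbol\xi$. A ball of radius $\sqrt{ul}$ has volume at most $(2\pi eu)^{l/2}$. A union bound over the at most $2^n$ coordinate sets gives

$$\mathsf P_\tau\big(T_k(\mathbf z+\boldsymbol\xi)\le un/\mu\big)\le(Cu)^{l/2}/Q ,$$

and integration completes the proof of (5).

To prove (6), put $N=n/(\mu T)$, $\bar N=\min\{N,\varepsilon\}$ and $\sigma^2=N/n$. By (5), the ratio in (6) has $L^2$ norm at most $K_1/N$, where $K_1\ge1$ is of the form $K$. This settles the case $N\ge2K_1$. Assume $N<2K_1$, so that $\sigma^2\le K\bar N/n$.

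Let $B$ index the $n-k$ smallest $|z_j|$, and let $B'$ be any set of $n-k$ indices. Pair each $j\in B\setminus B'$ with an index $i\in B'\setminus B$. Since $|z_i|\ge|z_j|$, we have $(z_i+\xi_i)^2\ge z_j^2-2|z_j||\xi_i|$. Summation over $B'$ and the Cauchy–Schwarz inequality yield

$$T_k(\mathbf z+\boldsymbol\xi)\ge T+D+T_{2k}(\boldsymbol\xi),$$

where

$$D=2\sum_{j\in B}z_j\xi_j-2\Big(k\sum_{j\in B}z_j^2\xi_j^2\Big)^{1/2}-2\Big(T\sum_{i\notin B}\xi_i^2\Big)^{1/2}.$$

Put $w_1=D/T$ and $w_2=\min\{T_{2k}(\boldsymbol\xi)/T,\bar N\}$. By (5), $\|w_1\|_{L^4}\le K\sigma$. Moreover,

$$T_{2k}(\boldsymbol\xi)\ge\|\boldsymbol\xi\|^2-\Big(2k\sum_i\xi_i^4\Big)^{1/2},\qquad w_2\ge\frac{\bar N}N\min\{T_{2k}(\boldsymbol\xi)/T,\,N\},$$

so (5) also gives $\mathsf E_\tau w_2\ge\bar N(1-K/\sqrt n)$.

The event $w_1<-1/2$ has conditional probability at most $K\sigma^4$. By the Cauchy–Schwarz inequality it contributes at most $K\sigma^2/N=K/n$ to the left side of (6). On its complement apply $1/(1+w)\le1-w+2w^2$ to $w=w_1+w_2$. Since this polynomial is positive everywhere, the left side of (6) is at most

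$$1-\bar N+4\bar N^2+K\big(\sigma+\sigma^2+\bar N/\sqrt n+1/n\big).$$

Here $4\bar N^2\le4\varepsilon\bar N$, and the last term is at most $K\sqrt{\bar N/n}+K/n\le\varepsilon\bar N+K/n$. □

The main result can now be proved. The limit on the speed uses a potential that ignores the largest coordinates. The matching rule uses a potential that penalizes them.

**Proposition 6.** Let $Z$ be standard, assume (1), and define $H$ by (2). For every $\varepsilon_0>0$ and all large $n$ the following holds.

(a) For every step size rule and every $\mathbf x_0\ne\mathbf 0$, almost surely
$$\inf_t\ e^{(1+\varepsilon_0)Ht/n}\,\|\mathbf X_t\|^2>0 .$$

(b) There is a rule with $\mathsf E\|\mathbf X_t\|^2\le Ce^{-(1-\varepsilon_0)Ht/n}\|\mathbf x_0\|^2$ for all $t$ and all $\mathbf x_0\neq\mathbf 0$.

Hence $R\sim H/n$. In particular,

$$R\sim\frac{c_q^2\,\mu}{n}\quad\text{if }\frac\mu{\sqrt n}\to0,\qquad\qquad R\sim\frac{4c_q}{\sqrt{an}}\quad\text{if }\frac\mu{\sqrt n}\to\infty .$$

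*Proof:* The two limiting forms of $H$ follow directly from (2). In general $H$ is of order $\min\{\mu,\sqrt n\}$, so $H\to\infty$. Fix a small $\varepsilon$ and take $\delta,k$ from Lemma 4. The constants in $O(\varepsilon)$ below depend only on $q$. For large $n$,

$$\mathsf E\kappa^+=(1+O(\varepsilon))\,2c_q/s_k,\qquad \mathsf E\kappa^-=(1+O(\varepsilon))\,2c_q/s_0 . \tag{7}$$

(a) Suppose $T_k(\mathbf y)>0$, and put $\gamma=n/\sqrt{T_k(\mathbf y)}$. Then $4c_q/s_k=g(\gamma)/n$.

If $Qs_k\ge4$, then all $\kappa_i\le1/2$. With $\kappa=\min\{\kappa^+,1/2\}$, Lemma 4(b) gives $|m_i|\ge(1-\kappa)\min\{|y_i|,y_*\}$ for every $i$. Therefore

$$(1-\kappa)^2\,T_k(\mathbf y)\le T_k(\mathbf m)\le T_k(\mathbf y).$$

Since $\kappa^+\le K/\sqrt n$, inequality (6) with $\mathbf z=\mathbf m$ implies

$$\mathsf E_\tau\frac{T_k(\mathbf y)}{T_k(\mathbf m+\boldsymbol\xi)}\le1+2\kappa^+-(1-5\varepsilon)\min\Big\{\frac{\gamma^2}{n\mu},\,\varepsilon\Big\}+\frac Kn . \tag{8}$$

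If $Qs_k<4$, then $T_k(\mathbf y)\le K$, and by (5) the left side of (8) is at most $K\mu/n$. For large $n$ this event implies $Q<q/2$. It thus contributes at most $C\mu e^{-c\mu}/n=O(1/n)$ to the unconditional expectation.

Now average over $\tau$. If the minimum in (8) equals $\varepsilon$, the result is at most $1$ for large $n$. Otherwise, by (7), it is at most

$$1+\frac{A_1g(\gamma)-A_2\gamma^2/\mu+O(1)}n,$$

with $A_2=1-5\varepsilon\le A_1=1+O(\varepsilon)$. The function $g(\gamma)/\gamma$ decreases, so $g(\gamma)\le g(\beta\gamma)/\beta$ for $\beta=A_2/A_1$. It follows that $A_1g(\gamma)-A_2\gamma^2/\mu\le(A_1^2/A_2)H$.

For small $\varepsilon$ and large $n$ we obtain, whatever the step size,

$$\mathsf E\big[1/T_k(\mathbf X_{t+1})\mid\text{past}\big]\le e^{(1+\varepsilon_0)H/n}/T_k(\mathbf X_t).$$

By (5), $T_k(\mathbf X_t)>0$ almost surely for $t\ge1$. Given the first generation, $e^{-(1+\varepsilon_0)Ht/n}/T_k(\mathbf X_t)$ is thus a nonnegative supermartingale, and it is almost surely bounded. Since $T_k(\mathbf x)\le\|\mathbf x\|^2$, part (a) follows.

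(b) Let $\gamma^*$ attain the maximum in (2). Then $2\gamma^{*2}/\mu=\gamma^*g'(\gamma^*)\le g(\gamma^*)$, whence

$$\gamma^{*2}/\mu\le H,\qquad g(\gamma^*)\le2H .$$

Use the rule

$$\eta=\begin{cases}\gamma^*\|\mathbf x\|/n&\text{if }\|\mathbf x\|_\infty\le\delta\|\mathbf x\|,\\[2pt] \|\mathbf x\|/(\delta\sqrt{an})&\text{otherwise,}\end{cases}$$

and the potential $P(\mathbf x)=\max\{\|\mathbf x\|^2,\ 4\delta^{-2}\|\mathbf x\|_\infty^2\}$. In both cases of the rule, $\|\mathbf y\|_\infty\le\delta s_0$. Put

$$P=P(\mathbf y),\qquad \sigma^2=\frac1{\mu P},\qquad \theta=\max_i\,(1-2\kappa_i+2\kappa_i^2).$$

Then $m_i^2\le\theta y_i^2$, and Lemma 4 gives $1/2\le\theta\le1-2\kappa^-+K/n$.

For real numbers $u,v$ with $u^2\le\theta$ one has

$$\big((u+v)^2-\theta\big)_+\le K(u^2|v|+v^4).$$

This is clear for $|v|\ge1/4$. For $|v|<1/4$ the left side vanishes unless $|u|>1/4$, in which case it is at most $12u^2|v|$. Apply the inequality to $(u,v)=2(m_i,\xi_i)/(\delta\sqrt P)$ and sum over $i$. This controls the second term of the potential. For the first term, expand $\|\mathbf m+\boldsymbol\xi\|^2$. Together with (5) this gives

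$$\mathsf E_\tau\frac{P(\mathbf m+\boldsymbol\xi)}P\le\max\Big\{\frac{\theta\|\mathbf y\|^2}P+n\sigma^2,\ \theta\Big\}+K(\sigma+\sqrt n\,\sigma^2+n\sigma^4). \tag{9}$$

In the first case of the rule, $n\sigma^2\le\gamma^{*2}/(n\mu)\le H/n$. The last term of (9) then has expectation $o(H/n)$. By (7), the maximum has expectation at most

$$1-\frac{(1-O(\varepsilon))\,g(\gamma^*)-\gamma^{*2}/\mu}{n}+O(1/n)\le1-(1-O(\varepsilon))\frac Hn .$$

In the second case, $\|\mathbf y\|^2\le P/4$ and $n\sigma^2\le1/(a\delta^2\mu)\to0$. The maximum in (9) then equals $\theta$, and the last term has expectation $o(n^{-1/2})$. Since $s_0^2=an(1+4\delta^2)$, the expectation of (9) is at most $1-(1-O(\varepsilon))\,4c_q/\sqrt{an}$. Note that $4c_q/\sqrt{an}\ge H/n$.

Thus, for small $\varepsilon$, every generation multiplies the expected potential by at most $1-(1-\varepsilon_0)H/n$. As $\|\mathbf x\|^2\le P(\mathbf x)\le4\delta^{-2}\|\mathbf x\|^2$, part (b) follows. □

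If $\mu/\sqrt n$ has a positive limit, then $H/\sqrt n$ has a limit that strictly decreases in $a$. So, under (1), two standard distributions with different $a$ have asymptotically equal optimal rates if and only if $\mu=o(\sqrt n)$. Table 1 shows the ranking for larger populations. It is the reverse of the order that the approximation in [1] suggests for the $(1+1)$–EA.

| distribution | $a$ | approximate $(1+1)$ progress from [1], $n=100$ | $\lim R/R_{\rm normal}=\sqrt{2/a}$ |
|---|---|---|---|
| Uniform | 4/5 | – | 1.581 |
| Normal | 2 | 0.40801 | 1 |
| Logistic | 16/5 | 0.40992 | 0.791 |
| Laplace | 5 | 0.41289 | 0.632 |
| Student ($d=5$) | 8 | 0.41811 | 0.500 |

**Table 1.** The last column gives the optimal rate of the $(\mu/\mu,\lambda)$–EA relative to normal mutations, under (1) with $\mu/\sqrt n\to\infty$.

Formula (3) needs no moments, so it also applies to heavier tails. Suppose that

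$$f_Z(z)\sim Az^{-1-d}\quad(z\to\infty),\qquad A>0,\quad 0<d\le4 . \tag{10}$$

This includes Student's distribution with $d$ degrees of freedom. Put $b=n^{2/d}$ for $d<4$ and $b=\sqrt{n\ln n}$ for $d=4$. Let $v=\mathsf E\min\{Z^2,b\}$ and $\rho=v/b$.

| tail index | $0<d<2$ | $d=2$ | $2<d<4$ | $d=4$ |
|---|---|---|---|---|
| order of $\rho$ | $1/n$ | $(\ln n)/n$ | $n^{-2/d}$ | $(n\ln n)^{-1/2}$ |

**Table 2.** The order of $\rho$ for power-law tails.

**Proposition 7.** Let $Z$ be regular and satisfy (10), and assume (1). Then $R=O(\rho)$, however fast $\mu$ grows. There is a constant $C_1$ such that $R=\Theta(\rho)$ if $\mu\ge C_1n$.

*Proof:* Adding (4) over the intervals $[r,2r]$, for all sufficiently large powers $r$ of two, gives

$$1-|\psi_y(t)|\ge c\sum_r r^{-d}\min\{1,t^2r^4\}.$$

For $|t|\le1$ this is at least $c|t|^{d/2}$ if $d<4$, and at least $ct^2\ln(e/|t|)$ if $d=4$. Hence the characteristic function $\chi$ of $S_i/b$ satisfies

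$$|\chi(t)|\le \exp\big(-c|t|^{\min\{d/2,\,1\}}\big)\quad(1\le|t|\le b),\qquad \int_{|t|>b}|\chi|\le Cbe^{-cn}. \tag{11}$$

The second bound uses Lemma 3(a). In particular $p_i\le C/b$ for all $\mathbf y$.

*Upper bound.* Let $y_i\ne0$. The values $|Z|\le\sqrt b$ contribute at most $C\rho/Q$ to (3). By the proof of Lemma 2, the other values contribute

$$\frac1{2|y_i|Q}\,\mathsf E\Big[|Z|;\ |Z|>\sqrt b,\ \ (|y_i|-|Z|)^2<\tau-S_i\le(|y_i|+|Z|)^2\Big],$$

with $\tau$ held fixed. Given $S_i$, the last condition confines $|Z|$ to an interval of length at most $2|y_i|$. The expression is therefore at most

$$\frac2Q\sup_{z>\sqrt b}zf_Z(z)\le \frac C{nQ}\le \frac{C\rho}Q .$$

Thus $\kappa_i\le C\rho/Q$, and $\mathsf E\|\mathbf m+\boldsymbol\xi\|^2\ge\mathsf E\|\mathbf m\|^2\ge(1-C\rho)\|\mathbf y\|^2$. This proves $R=O(\rho)$.

*Lower bound.* By (10) there are constants $a_n$ such that $(\|\mathbf Z\|^2-a_n)/b$ converges weakly to a nondegenerate stable law of index $d/2$ [11, Ch. XVII]. Its support is an interval, and its density is continuous and positive in the interior of that interval [12].

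Consider any sequence with $\|\mathbf y\|^2/b\to0$. Given the moduli $|Z_j|$, the second moment of $\mathbf y'\mathbf Z$ is at most $\|\mathbf y\|^2\max_jZ_j^2$, and $\max_jZ_j^2/b$ is bounded in probability. So $(S-a_n)/b$ and $(S_i-a_n)/b$ have the same stable limit. By (11), the densities of the latter converge uniformly. It follows that there are $\delta,c>0$ such that, for all large $n$,

$$p_i\ge c/b\ \text{ on }[\tau-4\delta^2b,\ \tau]\qquad\text{whenever }\ \|\mathbf y\|^2\le\delta^2b\ \text{ and }\ \tfrac q2\le Q\le\tfrac{1+q}2 .$$

Choose $\eta=\|\mathbf x\|/(\delta\sqrt b)$. Restricting (3) to $|Z|\le\delta\sqrt b$ shows that $\min_i\kappa_i\ge c\rho$ with probability tending to one. Together with $0\le\kappa_i\le C\rho/Q$ for $y_i\neq0$, this gives $\mathsf E\|\mathbf m\|^2\le(1-c\rho)\|\mathbf y\|^2$.

Every selected vector satisfies $\|\mathbf y+\mathbf Z\|^2<\tau$, so $\mathsf E\|\boldsymbol\xi\|^2\le\mathsf E\tau/\mu$. To bound $\mathsf E\tau$, note that $b\le Cnv$ and $\mathsf P(\|\mathbf Z\|^2>w)\le n\,\mathsf E\min\{Z^2,w\}/w$. Hence $\mathsf P(S>unv)\le Cu^{-c}$ for $u\ge1$. Since $\mathsf P(\tau>w)\le2^\lambda\,\mathsf P(S>w)^{\lambda-\mu}$, we get $\mathsf E\tau\le Cnv$. Altogether,

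$$\mathsf E\|\mathbf m+\boldsymbol\xi\|^2\le(1-c\rho+C\rho\,n/\mu)\,\|\mathbf y\|^2,$$

which proves the claim for large $C_1$. □

The upper bound uses only the conditional mean $\mathbf m$. The slowdown therefore comes from a weak response to selection, and not from rare long jumps that inflate $\mathsf E\|\mathbf X_t\|^2$.

One might hope to exceed the order $n^{-1/2}$ by stronger selection or by weighted recombination. In the remaining two results, (1) is not assumed.

**Proposition 8.** Let $Z$ be regular with $\mathsf E|Z|^{2r}<\infty$ for some $r\ge2$. Let the new parent be the weighted mean of the ranked offspring, with weights $w_1\ge\dots\ge w_\lambda\ge0$ of sum one. Then, for large $n$ and all $\lambda$, $\mathbf x$ and $\eta$,

$$\mathsf E\big[\|\mathbf X_{t+1}\|^2\mid \mathbf X_t=\mathbf x\big]\ge\big(1-C\lambda^{1/r}n^{-1/2}-C\lambda e^{-cn}\big)\|\mathbf x\|^2 ,$$

with constants depending only on $f_Z$ and $r$. If all moments are finite and $\lambda$ is polynomially bounded in $n$, the optimal rate is at most $n^{-1/2+o(1)}$.

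*Proof:* By the proof of Lemma 3, every $f_y$ has a uniform component of fixed mass and of length at least some fixed $\ell_0>0$. Let $\beta$ be the density proportional to $(u(\ell_0-u))^r$ on $[0,\ell_0]$. Then $f_y$ dominates a fixed positive multiple of a mixture of translates of $\beta$. So each summand of $S_i$ can be generated, independently with a fixed probability $\pi_0\in(0,1)$, as a $\beta$-distributed variable plus an independent shift.

Condition on which summands are of this kind, on their shifts, and on all other summands. Suppose there are $j\ge1$ such variables $Y_1,\dots,Y_j$. The score $\beta'/\beta$ has mean zero and finite $r$th moment under $\beta$. The conditional density $p$ and distribution function $F$ of $S_i$ therefore satisfy

$$p(u)=\mathsf E\Big[\frac1j\sum_{l=1}^j\frac{\beta'}{\beta}(Y_l);\ S_i<u\Big]\le Cj^{-1/2}F(u)^{1-1/r},$$

by the inequalities of Hölder and Marcinkiewicz–Zygmund. The case $j=0$ contributes to $p_i$ a convolution of $n-1$ functions with mass $1-\pi_0$ and bounded $L^{4/3}$ norm. By Young's inequality it is at most $C(1-\pi_0)^{n-5}$. Averaging with Hölder's inequality gives

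$$p_i\le Cn^{-1/2}F_i^{1-1/r}+Ce^{-cn}.$$

The argument of $p_i$ in (3) is at most $\tau-(|y_i|-|Z|)^2$, and by symmetry $\mathsf E_\tau F_i(\tau-(|y_i|-|Z|)^2)\le2Q$. Another application of Hölder's inequality yields

$$\kappa_i\le Cn^{-1/2}Q^{-1/r}+Ce^{-cn}/Q .$$

For every $\mu<\lambda$ we have $\mathsf EQ^{-1}\le\lambda$. The weighted mean is a convex combination of the unweighted means for $\mu=1,\dots,\lambda$, the last of which has expectation $\mathbf x$. Thus the $i$th coordinate of the expected new parent is $(1-\bar\kappa_i)x_i$ with $0\le\bar\kappa_i\le C\lambda^{1/r}n^{-1/2}+C\lambda e^{-cn}$. Jensen's inequality completes the proof. □

The barrier disappears in the degenerate case $a=0$.

**Proposition 9.** Let $Z=\pm1$ with equal probabilities, and break ties at random. For all $n$ and all $\mu<\lambda$, the $(\mu/\mu,\lambda)$–EA satisfies

$$R\ge\frac13\Big(\frac{\lambda-\mu}{\lambda+1}\Big)^2\frac{\mu}{n+\lambda}.$$

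*Proof:* Since $\|\mathbf Z\|^2=n$, the offspring are ranked by $Y=\mathbf x'\mathbf Z/\|\mathbf x\|$. Break ties by independent uniform marks, and let $Q$ be the quantile of the $(\mu+1)$th offspring in this refined order. It has the same Beta distribution as before. Given $Q$, the selected vectors are independent draws from the best fraction $Q$ of the mutation distribution. Their conditional expectation has squared norm at most $1/Q$. Hence their mean $\bar{\mathbf Z}$ satisfies $\mathsf E\|\bar{\mathbf Z}\|^2\le(n+\lambda)/\mu$.

Let $G(u)$ be minus the integral of the quantile function of $Y$ over $[0,u]$. It is concave and vanishes at $0$ and $1$. Since $\mathsf EY^2=1$ and $\mathsf EY^4\le3$, Hölder's inequality gives $2G(1/2)=\mathsf E|Y|\ge1/\sqrt3$. Therefore $G(u)\ge u(1-u)/\sqrt3$, and

$$-\frac{\mathsf E[\mathbf x'\bar{\mathbf Z}]}{\|\mathbf x\|}=\mathsf E\frac{G(Q)}Q\ge\frac{\lambda-\mu}{\sqrt3\,(\lambda+1)}=:\alpha .$$

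The choice $\eta=\alpha\mu\|\mathbf x\|/(n+\lambda)$ gives $\mathsf E\|\mathbf x+\eta\bar{\mathbf Z}\|^2\le\big(1-\alpha^2\mu/(n+\lambda)\big)\|\mathbf x\|^2$. □

## 3 Conclusions

Consider intermediate recombination with a growing population, an asymptotically fixed truncation ratio and optimal step sizes. Regular factorizing mutation distributions with finite fourth moments are then all equivalent on the sphere precisely as long as $\mu=o(\sqrt n)$. Larger populations call for larger steps, and selection is then spent increasingly on the random length of the mutation. The constant $a$ measures this randomness, and it governs the leading term of the rate.

The fourth-moment assumption of [1] is a true threshold in this setting. Among regular densities with power-law tails, the order $n^{-1/2}$ is attainable if and only if $d>4$. With Cauchy mutations no population size gives more than order $1/n$. At the other extreme, random signs with $\lambda=2\mu=2n$ are faster than normal mutations by a factor of order at least $\sqrt n$.

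The limits on the speed hold for all step size rules, but the rules that attain them use knowledge of the optimum. Whether a practical adaptation mechanism attains the same rates is not addressed here. Neither are updates that rescale the recombined step, such as the large learning rates of [6]. For $d\le4$, the leading constants and almost sure versions of the upper bounds remain open.
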